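\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\av}[1]{[\![#1]\!]}

\title{SAGDA Revisited: A Short Convergence Proof\\ for Federated Min-Max Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SAGDA algorithm of Yang, Liu, Zhang and Liu combines local updates with control variates to solve federated nonconvex-PL min-max problems on heterogeneous data. Its convergence theorem was derived from nine lemmas, with a separate argument for each of the algorithm's two options. We give one short proof for both options. It measures all errors in a mean-square norm over the entire run, so it needs neither an unrolled drift recursion nor an augmented potential. Under full participation we obtain the original theorem, with smaller constants in both noise terms and one learning-rate condition fewer. Under partial participation the original statement is false, for both options and every sample size $m<M$. There the same proof gives the original bound, under the original hypotheses, plus one sampling-variance term that cannot be omitted. Mini-batch control variates in Option~I make this term harmless and restore the $\cO(\epsilon^{-2})$ communication complexity.
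\end{abstract}

\section{Introduction}

In federated min-max learning, $M$ clients solve a common saddle-point problem while keeping their data private. To save communication, each of the $m$ clients sampled in a round takes $K$ local steps before reporting to the server. On heterogeneous data these steps pull the clients apart. Yang, Liu, Zhang and Liu~\cite{sagda} proposed SAGDA, which corrects the local steps by control variates that are either stored across rounds (Option~I) or recomputed in each round (Option~II). Their main result, \cite[Theorem~1]{sagda}, bounds the average squared gradient over $T$ rounds with no assumption on heterogeneity. It is the basis for their $\cO(1/\sqrt{mKT})$ rate and $\cO(\epsilon^{-2})$ communication complexity.

The argument in~\cite{sagda} uses two descent lemmas, four further lemmas for Option~I and three for Option~II. For each option it unrolls a recursion for the client drift and then carries out a potential computation, which for Option~I involves an additional staleness term. This raises a question: \emph{how much of this machinery does the theorem need, and for which participation levels does it hold?}

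We answer both parts. Our contributions are the following.
\begin{itemize}
\item We prove one bound for both options and all $m\le M$ (Theorem~\ref{thm:main}). We average over rounds, clients and local steps \emph{before} estimating any error. The drift and the staleness then each satisfy a single scalar inequality, and the learning-rate conditions reduce to conditions on one pair of weights.
\item We deduce \cite[Theorem~1]{sagda}, with its exact hypotheses and constants, whenever $m=M$ (Corollary~\ref{cor:orig}). Its condition $\eta_{x,l},\eta_{y,l}=\cO(K^{-3/2})$ is not needed.
\item For $m<M$ the theorem cannot be proved as printed, because it is false (Proposition~\ref{prop:false}). We prove it with an explicit correction term, and we recover the intended rate by a small change to Option~I (Corollary~\ref{cor:rate}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Status of the bound in \cite[Theorem~1]{sagda}.}
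\smallskip
\begin{tabular}{llll}
\toprule
Participation & Option & Bound as printed & Correction is proportional to\\
\midrule
$m=M$ & I and II & true & (no correction)\\
$m<M$ & I & false & noise of the control variates\\
$m<M$ & II & false & dissimilarity of the client gradients\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the problem, the algorithm and the convergence results. Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:conclusion} concludes. The convergence proofs are in Appendix~\ref{sec:proof}.

\section{Related work}\label{sec:related}

\textbf{1) Federated Learning:}
SAGDA's control variates follow SCAFFOLD~\cite{scaffold}. Mini-batch controls also come from that line of work, and Tovmasyan et al.~\cite{tov} analyze them with batch size $K$ for minimization. They prove a partial-participation lower bound as well; it concerns exact gradients and convex objectives, and differs from our examples. Two of our devices are borrowed. Summing the drift over local steps and absorbing it into the left-hand side is familiar from local SGD, e.g.,~\cite{fednova}. Comparing norms of whole sequences is in the spirit of the small-gain analysis of Nedi\'c, Olshevsky and Shi~\cite{diging}. Zhu, Heath and Mitra~\cite{zhu} shorten the analysis of stored gradients in another way, through high-probability bounds on their age.

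\textbf{2) Min-max Optimization:}
We keep the potential $\Phi-f/10$ of~\cite{sagda}. Potentials of this kind appear earlier in~\cite{ykh,yolh}. Later federated analyses~\cite{sharma,shen} treat methods without control variates and assume bounded heterogeneity. Under client sampling their bounds contain a heterogeneity term that local steps do not reduce, as does the FSGDA bound in~\cite{sagda}. We show that Option~II has such a term too. The closest analysis that allows arbitrary heterogeneity is that of Li~\cite{li}. It treats a decentralized gradient-tracking method under strong concavity and full participation, with a six-term Lyapunov function. We know of no other proof of \cite[Theorem~1]{sagda} and of no earlier counterexample to it.

\section{Problem statement and algorithm}\label{sec:main}

Write $z=(x,y)\in\mathbb{R}^d\times\mathbb{R}^d$. The problem is
\[
\min_x\max_y f(x,y),\qquad f=\frac1M\sum_{i\in[M]}f_i,\qquad \Phi(x):=\max_y f(x,y),
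\]
where the inner maximum is attained. The assumptions are those of~\cite{sagda}.

\begin{assum}[Smoothness]\label{a1}
Each $\nabla f_i$ is $L_f$-Lipschitz in $z$.
\end{assum}
\begin{assum}[PL Condition]\label{a2}
For some $\mu>0$ and all $z$, $\|\nabla_yf(z)\|^2\ge2\mu(\Phi(x)-f(z))$.
\end{assum}
\begin{assum}[Stochastic Gradients]\label{a3}
For all $i$ and $z$, $\nabla f_i(z,\xi)$ has mean $\nabla f_i(z)$, and its $x$- and $y$-blocks have variances at most $\sigma_x^2$ and $\sigma_y^2$.
\end{assum}

Put $\kappa=L_f/\mu$ and $L=L_f(1+\kappa)$. We use two standard consequences of Assumptions~\ref{a1} and~\ref{a2}, both also used in~\cite{sagda}; see \cite[Lemmas~A.1 and~A.2]{ykh} for these forms. First, $\Phi$ is $L$-smooth and $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$ of $f(x,\cdot)$ \cite[Lemma~A.5]{nouiehed}. Second, $y$ is within distance $\|\nabla_yf(x,y)\|/\mu$ of such a maximizer \cite[Theorem~2]{karimi}. Together they give
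\begin{equation}\label{eq:pl}
\|\nabla\Phi(x)-\nabla_xf(z)\|\le\kappa\|\nabla_yf(z)\|.
\end{equation}
Let $\cL(z)=\Phi(x)-\frac1{10}f(z)$, $\cL_t=\cL(z_t)$ and $\cL_*=\inf\cL=\frac9{10}\inf\Phi$. We take $\cL_*$ finite, since otherwise the bounds are vacuous.

\subsection{The SAGDA algorithm and its convergence}

In round $t=0,\dots,T-1$ the server draws a uniformly random set $S_t$ of $m$ clients. The control variates $c_{t,i}$ and $c_t$ are formed in one of two ways.
\begin{itemize}
\item \textbf{Option I.} Every client stores $c_{t,i}$, and $c_t=\frac1M\sum_{i\in[M]}c_{t,i}$. At the end of the round each $i\in S_t$ replaces its stored vector by a fresh stochastic gradient at $z_t$.
\item \textbf{Option II.} Each $i\in S_t$ computes a fresh stochastic gradient $c_{t,i}$ at $z_t$, and $c_t=\frac1m\sum_{i\in S_t}c_{t,i}$.
\end{itemize}
Each $i\in S_t$ starts from $z_{t,i}^1=z_t$ and, for $k\in[K]$, sets
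\[
v_{t,i}^k=\nabla f_i(z_{t,i}^k,\xi_{t,i}^k)-c_{t,i}+c_t,\qquad
z_{t,i}^{k+1}=z_{t,i}^k+\big(-\eta_{x,l}(v_{t,i}^k)_x,\ \eta_{y,l}(v_{t,i}^k)_y\big).
\]
The server moves by the average client displacement, with its two blocks multiplied by $\eta_{x,g}$ and $\eta_{y,g}$.

All samples and sets are drawn independently. In Option~I the initial $c_{0,i}$ are stochastic gradients at $z_0$; the proof in~\cite{sagda} assumes this when it sets $\Gamma_0=0$. We allow each control variate to be an average of $B$ samples. SAGDA itself is the case $B=1$.

It is convenient to use the learning rates per round,
\[
\alpha_l=K\eta_{x,l},\qquad\beta_l=K\eta_{y,l},\qquad\alpha=\eta_{x,g}\alpha_l,\qquad\beta=\eta_{y,g}\beta_l,
\]
so that $\alpha=K\eta_x$ and $\beta=K\eta_y$ in the notation of~\cite{sagda}. Put $\bar L=L+L_f/10$ and $\lambda=(31\alpha+\beta)/20$. For a parameter $\gamma\ge0$, define server weights $q$, client weights $p$, and their combination $\omega$:
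\[
q=\Big(\big(\tfrac{\bar L}2+\gamma\big)\alpha^2,\ \big(\tfrac{L_f}{20}+\gamma\big)\beta^2\Big),\qquad
p=\lambda L_f^2\,(\alpha_l^2,\beta_l^2),\qquad \omega=q+10p.
\]
For any pair of weights $w=(w_x,w_y)$, write $\sigma_w^2=w_x\sigma_x^2+w_y\sigma_y^2$ and $V_w=w_xV_x+w_yV_y$, where
\[
V_x=\frac{\sigma_x^2}{B}\ \ \text{(Option I)},\qquad
V_x=\frac1{TM}\sum_{t<T}\sum_{i\in[M]}\E\|\nabla_xf_i(z_t)-\nabla_xf(z_t)\|^2\ \ \text{(Option II)},
\]
and $V_y$ is defined in the same way. Finally, let $\rho=\frac{M-m}{m(M-1)}\le\frac1m$, with $\rho=0$ when $m=M$.

\begin{theorem}[Convergence Rate of SAGDA]\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that for some $\gamma\ge0$,
\begin{gather}
4\omega_x\le\frac{\alpha}{10},\qquad 4\omega_y\le\frac{\beta}{20}-\kappa^2\alpha,\label{eq:C1}\\
6(M/m)^2L_f^2(\omega_x+\omega_y)\le\gamma\qquad\text{(required for Option I only).}\label{eq:C2}
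\end{gather}
Then, for either option,
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2\le
\underbrace{\frac{2(\cL_0-\cL_*)}{\alpha T}}_{\text{optimization error}}
+\underbrace{\frac{3\sigma_q^2}{\alpha mK}}_{\text{statistical error}}
+\underbrace{\frac{15\sigma_p^2}{\alpha}}_{\text{local update error}}
+\underbrace{\frac{12\rho V_\omega}{\alpha}}_{\text{sampling variance}}.
\end{equation}
\end{theorem}

The first three errors correspond to the three in~\cite{sagda}. The fourth vanishes under full participation. In Option~I it depends only on the noise of the control variates, so a larger batch reduces it.

\begin{corollary}[Linear Speedup]\label{cor:rate}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that $m=M$, or that Option~I is run with $B=K$. There is $c>0$, depending only on $L_f$ and $\mu$, such that the choices $\alpha=\min\{cm/M,\sqrt{mK/T}\}$, $\beta=40\kappa^2\alpha$ and $\alpha_l^2,\beta_l^2\le\alpha/(mK)$ give
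\[
\frac1T\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2=\cO\Big(\frac1{\sqrt{mKT}}+\frac{M}{mT}\Big).
\]
The implied constant depends only on $L_f,\mu,\sigma_x,\sigma_y$ and $\cL_0-\cL_*$.
\end{corollary}

For $\epsilon^2\le1/M$, take $K=\lceil1/(M\epsilon^2)\rceil$ and $B\le K$. The average above is then at most $\epsilon^2$ after $\cO((M/m)\epsilon^{-2})$ rounds and $\cO(\epsilon^{-4}/m)$ stochastic gradients per client, under arbitrary heterogeneity. We have not optimized the dependence on $M/m$.

\subsection{Special case: the original theorem}\label{sec:orig}

We restate \cite[Theorem~1]{sagda} in the present notation, with $B=1$. For both options it assumes
\begin{equation}\label{eq:H0}
8K(K-1)(2K-1)L_f^2\max\{\eta_{x,l}^2,\eta_{y,l}^2\}\le1.
\end{equation}

$\bullet$ For Option~I, put $a_2=\frac{\bar L}2+1+\frac{M^2}{m^2}-\frac Mm$ and $A=L_f^2[\lambda+4a_2(\alpha^2+\beta^2)]$. The further hypotheses are
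\begin{equation}\label{eq:HI}
\begin{gathered}
4a_2\alpha^2+40A\alpha_l^2\le\tfrac{\alpha}{10},\qquad
4a_2\beta^2+40A\beta_l^2\le\tfrac{\beta}{20}-\kappa^2\alpha,\\
4a_2L_f^2(\alpha^2+\beta^2)+160AL_f^2(\alpha_l^2+\beta_l^2)\le\tfrac12,
\end{gathered}
\end{equation}
and the claimed bound on $\frac1T\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2$ is
\[
R_{\rm I}=\frac{2(\cL_0-\cL_*)}{\alpha T}
+\frac{9(\bar L+4)(\alpha^2\sigma_x^2+\beta^2\sigma_y^2)}{\alpha mK}
+\frac{20L_f^2}{\alpha}\big[\lambda+2(\bar L+4)(\alpha^2+\beta^2)\big](\alpha_l^2\sigma_x^2+\beta_l^2\sigma_y^2).
\]

$\bullet$ For Option~II, put $b_1=L_f^2[\lambda+2\bar L\alpha^2+\frac15L_f\beta^2]$. The further hypotheses are
\begin{equation}\label{eq:HII}
2\bar L\alpha^2+40b_1\alpha_l^2\le\tfrac{\alpha}{10},\qquad
\tfrac15L_f\beta^2+40b_1\beta_l^2\le\tfrac{\beta}{20}-\kappa^2\alpha,
\end{equation}
and the claimed bound is
\[
R_{\rm II}=\frac{2(\cL_0-\cL_*)}{\alpha T}
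+\frac{9(\bar L\alpha^2\sigma_x^2+\frac1{10}L_f\beta^2\sigma_y^2)}{\alpha mK}
+\frac{10(16+1/K)\,b_1}{\alpha}(\alpha_l^2\sigma_x^2+\beta_l^2\sigma_y^2).
\]

\begin{corollary}[The Original Bound]\label{cor:orig}
Let Assumptions~\ref{a1}--\ref{a3} hold and $B=1$. For Option~I assume \eqref{eq:HI}, and put $R=R_{\rm I}$ and $\gamma=1+M^2/m^2-M/m$. For Option~II assume \eqref{eq:HII}, and put $R=R_{\rm II}$ and $\gamma=0$. Then
\[
\frac1T\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2\le R+\frac{18\rho V_\omega}{\alpha}.
\]
In particular, \cite[Theorem~1]{sagda} holds as printed when $m=M$, even without \eqref{eq:H0}. It also holds for all $m$ in Option~I with exact gradients, and in Option~II with identical clients.
\end{corollary}

\section{Counterexamples under partial participation}\label{sec:examples}

\begin{proposition}[Necessity of a Sampling Term]\label{prop:false}
For every $1\le m<M$ and each option, there are a problem satisfying Assumptions~\ref{a1}--\ref{a3} and parameters satisfying \eqref{eq:H0}--\eqref{eq:HII} for which the bound $R_{\rm I}$, respectively $R_{\rm II}$, fails for all large $T$.
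\end{proposition}

\begin{proof}
Take $d=1$, $z_0=0$ and
\[
f_i(x,y,\xi)=\tfrac12x^2+(\theta_i+\sigma\xi)x-\tfrac12y^2,\qquad\sum_i\theta_i=0,\qquad\xi\text{ uniform on }\{\pm1\}.
\]
Then $L_f=\mu=1$, $\sigma_x=\sigma$, $\sigma_y=0$, $\nabla\Phi(x)=x$ and $\cL_0=\cL_*=0$. Let $\eta_{x,l}=\eta_{y,l}=K^{-2}$ and $\beta=40\alpha$. Fix $\alpha\in(0,1)$ so small that \eqref{eq:HI} and \eqref{eq:HII} hold strictly when $\alpha_l,\beta_l$ are replaced by $0$. Since $\alpha_l=\beta_l=1/K$, all of \eqref{eq:H0}--\eqref{eq:HII} hold for large $K$.

We look only at $x$-coordinates. Solving the linear local recursion gives
\[
x_{t+1}=(1-\alpha')x_t-\alpha'h_t+\zeta_t,\qquad h_t=c_t+\frac1m\sum_{i\in S_t}(\theta_i-c_{t,i}),
\]
where $\alpha'=\alpha K(1-(1-K^{-2})^K)\in[\alpha/2,\alpha]$ and $\zeta_t$ is a linear combination of the fresh signs $\xi_{t,i}^k$. Given the past, $h_t$ has mean zero, and $\zeta_t$ is centered and independent of $h_t$. Hence $\E x_{t+1}^2\ge(1-\alpha')^2\E x_t^2+\alpha'^2\E h_t^2$. If $\E h_t^2\ge H$ for all $t\ge1$, it follows that
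\begin{equation}\label{eq:lower}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2\ge\frac{\alpha'H}{2-\alpha'}\ge\frac{\alpha H}4.
\end{equation}

\emph{Option II.} Take $\sigma=0$ and $\theta\neq0$. Then $h_t=\frac1m\sum_{i\in S_t}\theta_i$, so \eqref{eq:lower} holds with $H=\frac\rho M\sum_i\theta_i^2=\rho V_x>0$. But $R_{\rm II}=0$.

\emph{Option I.} Take $\sigma=1$ and $\theta=0$. Then $h_t=\sum_j\big(\frac1M-\frac1m\mathbf 1_{j\in S_t}\big)c_{t,j}$. For $j\in S_{t-1}$, the stored value $c_{t,j}$ is $x_{t-1}$ plus a fresh sign. These $m$ signs are independent of each other and of everything else in $h_t$. Therefore
\[
\E h_t^2\ge m\,\E\Big(\frac1M-\frac{\mathbf 1_{1\in S_t}}m\Big)^2=\frac{M-m}{M^2}=:H.
\]
This does not depend on $K$, whereas $R_{\rm I}=\cO(1/K)$ uniformly in $T$. So \eqref{eq:lower} exceeds $R_{\rm I}$ for large $K$.
\end{proof}

In the Option~II example, with $\gamma=0$, we have $\omega_x\to\frac{21}{20}\alpha^2$ as $K\to\infty$ and $V_y=0$. The last term of \eqref{eq:main} then matches \eqref{eq:lower} up to an absolute constant.

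The examples also locate the gaps in~\cite{sagda}. For Option~II, its second-moment bound on the server update omits the variance due to the choice of $S_t$. For Option~I, that bound divides the variance of the control variates by $mK$, although one sample is reused in all $K$ steps. When $m=M$ the first variance is zero and the control variates cancel in the server average, so both effects disappear.

\section{Conclusion}\label{sec:conclusion}

Averaging over the whole run reduces the analysis of both SAGDA options to one descent inequality and two scalar error bounds. This proves the theorem of~\cite{sagda} under full participation and gives a corrected version under client sampling, where the printed statement fails. With mini-batch control variates, Option~I attains the intended rate at every participation level.

\begin{thebibliography}{99}
\bibitem{sagda} H.~Yang, Z.~Liu, X.~Zhang and J.~Liu. SAGDA: Achieving $\cO(\epsilon^{-2})$ communication complexity in federated min-max learning. \emph{NeurIPS}, 2022. arXiv:2210.00611.
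\bibitem{scaffold} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~J.~Reddi, S.~U.~Stich and A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{tov} Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik and S.~U.~Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.
\bibitem{fednova} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi and H.~V.~Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. \emph{NeurIPS}, 2020.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J.\ Optim.}, 27(4), 2017.
\bibitem{zhu} F.~Zhu, R.~W.~Heath Jr.\ and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
\bibitem{ykh} J.~Yang, N.~Kiyavash and N.~He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2020.
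\bibitem{yolh} J.~Yang, A.~Orvieto, A.~Lucchi and N.~He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.
\bibitem{sharma} P.~Sharma, R.~Panda and G.~Joshi. Federated minimax optimization with client heterogeneity. arXiv:2302.04249, 2023.
\bibitem{shen} W.~Shen, M.~Huang, J.~Zhang and C.~Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. \emph{AISTATS}, 2024.
\bibitem{li} C.~J.~Li. Fast decentralized gradient tracking for federated minimax optimization with local updates. arXiv:2405.04566, 2024.
\bibitem{nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D.~Lee and M.~Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.
\bibitem{karimi} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
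\end{thebibliography}

\appendix
\section{Proof}\label{sec:proof}

\subsection{Proof for both options of SAGDA}

For weights $w$, let $\|u\|_w^2=w_x\|u_x\|^2+w_y\|u_y\|^2$. For a random array $u=(u_{t,i}^k)$, define
\[
\bar u_t=\frac1{mK}\sum_{i\in S_t,\,k\in[K]}u_{t,i}^k,\qquad
\av{u}_w^2=\frac1T\sum_{t<T}\E\,\frac1{mK}\sum_{i\in S_t,\,k\in[K]}\|u_{t,i}^k\|_w^2.
\]
An array without the index $i$ or $k$ is constant in that index, and an omitted weight means $w=(1,1)$. This is an $L^2$ norm, its square is linear in $w$, and $\av{\bar u}_w\le\av u_w$. All norms below are finite, since gradients grow at most linearly and the noise has bounded variance. The server update and a consequence of \eqref{eq:C1} are
\begin{equation}\label{eq:basic}
\Delta_t:=z_{t+1}-z_t=(-\alpha\bar v_{t,x},\ \beta\bar v_{t,y}),\qquad \max\{\omega_x,\omega_y\}\le\lambda/4.
\end{equation}

Let $\hat z_{t,i}$ be the point at which $c_{t,i}$ was computed, and let $u_{t,i}=\nabla f_i(z_t)-\nabla f_i(\hat z_{t,i})$. In Option~II, $u=0$. We split the local direction as
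\[
v=g+n+e+s+r,
\]
where $g_t=\nabla f(z_t)$ and
\begin{align*}
n_{t,i}^k&=\nabla f_i(z_{t,i}^k,\xi_{t,i}^k)-\nabla f_i(z_{t,i}^k)&&\text{(noise)},\\
e_{t,i}^k&=\nabla f_i(z_{t,i}^k)-\nabla f_i(z_t)&&\text{(drift)},\\
s_{t,i}&=u_{t,i}-\tfrac1M\textstyle\sum_{j\in[M]}u_{t,j}&&\text{(staleness)},\\
r_{t,i}&=\nabla f_i(z_t)-c_{t,i}+c_t-g_t-s_{t,i}&&\text{(remainder)}.
\end{align*}
Let $\cF_t$ be the history before $S_t$ is drawn.

\begin{lemma}[Moments]\label{lem:mom}
The averages $\bar n_t,\bar s_t,\bar r_t$ have mean zero given $\cF_t$. For all weights $w$, the array $n$ is orthogonal to $g+e+s+r$, the arrays $g,\bar n,\bar s$ are pairwise orthogonal, and
\[
\av n_w^2\le\sigma_w^2,\qquad\av{\bar n}_w^2\le\frac{\sigma_w^2}{mK},\qquad
\av{\bar r}_w^2\le\rho V_w,\qquad\av r_w^2\le\sigma_w^2+\rho V_w.
\]
\end{lemma}

\begin{proof}
Given $\cF_t$, $S_t$ and the control variates, the $n_{t,i}^k$ are martingale differences, and $e_{t,i}^k$ is determined before $\xi_{t,i}^k$ is drawn. This gives every claim involving $n$.

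If $\cF_t$-measurable vectors $d_1,\dots,d_M$ sum to zero, then, given $\cF_t$, their average over $S_t$ has mean zero and second moment $\frac\rho M\sum_i\|d_i\|_w^2$. This is the variance formula for sampling without replacement. It applies to $s$, so $\bar s_t$ is centered and orthogonal to $g_t$.

For $r$, put $\nu_{t,i}=c_{t,i}-\nabla f_i(\hat z_{t,i})$. The samples are independent of the sets, so $\nu_{t,i}$ has second moment at most $\sigma_w^2/B$. In Option~I, $r_{t,i}=\frac1M\sum_j\nu_{t,j}-\nu_{t,i}$ is $\cF_t$-measurable and sums to zero. Hence $\av r_w^2\le\sigma_w^2/B=V_w$, and the formula applies to $r$. In Option~II,
\[
\bar r_t=\frac1m\sum_{i\in S_t}(\nabla f_i(z_t)-g_t),\qquad r_{t,i}-\bar r_t=\bar\nu_t-\nu_{t,i}.
\]
The formula gives $\av{\bar r}_w^2=\rho V_w$, and $\av r_w^2=\av{\nu-\bar\nu}_w^2+\av{\bar r}_w^2\le\sigma_w^2+\rho V_w$.
\end{proof}

\begin{lemma}[Total Progress]\label{lem:desc}
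Under \eqref{eq:C1},
\[
\frac{\alpha}{2T}\sum_{t<T}\E\|\nabla\Phi(x_t)\|^2\le\frac{\cL_0-\cL_*}T-4\av g_\omega^2-\gamma\av\Delta^2+\lambda\av e^2+\av{\bar v}_q^2.
\]
\end{lemma}

\begin{proof}
We drop the index $t$ on the right. The smoothness of $\Phi$ and $f$ and the definition of $q$ give
\[
\cL_{t+1}-\cL_t\le-\alpha\big\langle\nabla\Phi-\tfrac1{10}g_x,\bar v_x\big\rangle-\tfrac\beta{10}\langle g_y,\bar v_y\rangle+\|\bar v\|_q^2-\gamma\|\Delta\|^2.
\]
By Lemma~\ref{lem:mom}, replacing $\bar v$ by $g+\bar e$ in the two inner products does not change their expectations. With $\delta=\nabla\Phi-g_x$, Young's inequality gives
\begin{align*}
-\big\langle\nabla\Phi-\tfrac1{10}g_x,\,g_x+\bar e_x\big\rangle
&=-\tfrac12\|\nabla\Phi\|^2-\tfrac25\|g_x\|^2+\tfrac12\|\delta\|^2-\big\langle\delta+\tfrac9{10}g_x,\bar e_x\big\rangle\\
&\le-\tfrac12\|\nabla\Phi\|^2-\tfrac1{10}\|g_x\|^2+\|\delta\|^2+\big(\tfrac12+\tfrac{27}{40}\big)\|\bar e_x\|^2,\\
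-\tfrac1{10}\langle g_y,\,g_y+\bar e_y\rangle&\le-\tfrac1{20}\|g_y\|^2+\tfrac1{20}\|\bar e_y\|^2.
\end{align*}
Multiply these by $\alpha$ and $\beta$, and use $\|\delta\|\le\kappa\|g_y\|$ from \eqref{eq:pl}. The terms in $g$ total at most $-4\|g\|_\omega^2$ by \eqref{eq:C1}, and those in $\bar e$ total at most $\lambda\|\bar e\|^2$. Take expectations and average over $t$.
\end{proof}

\begin{lemma}[Drift]\label{lem:drift}
Under \eqref{eq:C1},
$\ \frac52\lambda\av e^2\le\frac{15}2\sigma_p^2+6\big(\av g_p^2+\av s_p^2+\rho V_p\big)$.
\end{lemma}

\begin{proof}
By smoothness and Cauchy--Schwarz,
\[
\lambda\|e_{t,i}^k\|^2\le\lambda L_f^2\|z_{t,i}^k-z_t\|^2=\frac1{K^2}\Big\|\sum_{j<k}v_{t,i}^j\Big\|_p^2\le\frac{k-1}{K^2}\sum_{j\in[K]}\|v_{t,i}^j\|_p^2.
\]
The mean of $k-1$ is less than $K/2$. Averaging and using Lemma~\ref{lem:mom}, we get
\[
2\lambda\av e^2\le\av v_p^2\le\sigma_p^2+4\big(\av g_p^2+\av e_p^2+\av s_p^2+\sigma_p^2+\rho V_p\big).
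\]
Since $p\le\omega/10$, \eqref{eq:basic} gives $4\av e_p^2\le\frac1{10}\lambda\av e^2$. Move this term to the left and multiply by $3/2$.
\end{proof}

\begin{lemma}[Staleness]\label{lem:stale}
Under the hypotheses of Theorem~\ref{thm:main}, $\ \frac32\av s_\omega^2\le\gamma\av\Delta^2$.
\end{lemma}

\begin{proof}
In Option~II, $s=0$. In Option~I, $u_{0,i}=0$ and
\[
u_{t+1,i}=\mathbf 1_{i\notin S_t}\,u_{t,i}+\nabla f_i(z_{t+1})-\nabla f_i(z_t).
\]
Let $U^2=\frac1{TM}\sum_{t<T}\sum_{i\in[M]}\E\|u_{t,i}\|^2$. Because $u_{0,i}=0$, replacing $u_t$ by $u_{t+1}$ does not decrease this sum. As $S_t$ is independent of $u_t$, the triangle inequality in $L^2$ yields
\[
U\le\sqrt{1-m/M}\;U+L_f\av\Delta\le\Big(1-\frac m{2M}\Big)U+L_f\av\Delta.
\]
Centering does not increase a second moment, so $\av s\le U\le2(M/m)L_f\av\Delta$. Now use $\av s_\omega^2\le(\omega_x+\omega_y)\av s^2$ and \eqref{eq:C2}.
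\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Cauchy--Schwarz, with $\frac23+\frac16+\frac16=1$, to $\bar v=(g+\bar n+\bar s)+\bar e+\bar r$. By Lemma~\ref{lem:mom} and \eqref{eq:basic},
\[
\av{\bar v}_q^2\le\tfrac32\Big(\av g_q^2+\frac{\sigma_q^2}{mK}+\av s_q^2\Big)+\tfrac32\lambda\av e^2+6\rho V_q.
\]
Add $\lambda\av e^2$ and apply Lemma~\ref{lem:drift}. Since $\frac32q+6p\le\frac32\omega$ and $q+p\le\omega$,
\[
\lambda\av e^2+\av{\bar v}_q^2\le\tfrac32\av g_\omega^2+\tfrac32\av s_\omega^2+\frac{3\sigma_q^2}{2mK}+\tfrac{15}2\sigma_p^2+6\rho V_\omega.
\]
Substitute this into Lemma~\ref{lem:desc}. The term in $g$ is absorbed by $-4\av g_\omega^2$, and the term in $s$ by $-\gamma\av\Delta^2$, using Lemma~\ref{lem:stale}. Multiplying by $2/\alpha$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proofs for the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
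Take $\gamma=1$. Then $q=\cO(\alpha^2)$ and $p=\cO(\alpha^2/(mK))$, with constants depending only on $L_f$ and $\mu$. So \eqref{eq:C1} and \eqref{eq:C2} hold when $\alpha\le cm/M$ with $c$ small. Either $\rho=0$, or $B=K$ and $\rho V_\omega=\cO(\alpha^2/(mK))$. Thus \eqref{eq:main} is $\cO\big(\frac1{\alpha T}+\frac\alpha{mK}\big)$, and the choice of $\alpha$ gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
\emph{Option II.} Here $4q=(2\bar L\alpha^2,\frac15L_f\beta^2)$ and $b_1\ge\lambda L_f^2$, so \eqref{eq:HII} implies \eqref{eq:C1}. The second term of $R_{\rm II}$ equals $18\sigma_q^2/(\alpha mK)$, and the third is at least $160\sigma_p^2/\alpha$. Both dominate their counterparts in \eqref{eq:main}.

\emph{Option I.} Here $q\le a_2(\alpha^2,\beta^2)$ and $A\ge\lambda L_f^2$. So \eqref{eq:HI} implies \eqref{eq:C1} and $L_f^2(\omega_x+\omega_y)\le\frac18$. The latter gives \eqref{eq:C2}, because $\gamma-\frac34(M/m)^2=(\frac M{2m}-1)^2\ge0$. The third term of $R_{\rm I}$ is at least $20\sigma_p^2/\alpha$. If $M\le2m$, then $\gamma\le3$, and $3\sigma_q^2/(\alpha mK)$ is at most the second term of $R_{\rm I}$. If $M>2m$, then $\rho\ge\frac1{2m}$ and $V_\omega=\sigma_\omega^2\ge\sigma_q^2$, so $3\sigma_q^2/(\alpha mK)\le6\rho V_\omega/\alpha$. In both cases \eqref{eq:main} is at most $R_{\rm I}+18\rho V_\omega/\alpha$.
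\end{proof}

\end{document}
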